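# Exact Smoothness Exponents for Polynomial Variational Inequalities under Quasi Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive methods for variational inequalities (VIs) have been analyzed under two separate assumptions on the operator: $p$-quasi sharpness, and the smoothness bound $\|\nabla F\|\le L_0+L_1\|F\|^\alpha$ with $\alpha\le1$. We ask how far the first assumption determines the exponent in the second. For monotone polynomial operators of any degree and dimension, we show that $p$-quasi sharpness confines the smallest exponent to
$$\frac{p-2}{p-1}\le\alpha<\frac{p+2}{p+1}.$$
We then find the exact worst-case exponent in every degree. As the degree grows, it tends to $4/3$ for quasi sharp monotone operators and to $6/5$ for quasi sharp convex–concave games. In particular, the smoothness assumption is redundant for such operators up to degree 7 and for such games up to payoff degree 10. It can fail in degrees 9 and 12, respectively, even under strong monotonicity.

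## 1 Introduction

Let $U\subseteq\mathbb R^m$ be closed and convex, and let $F:\mathbb R^m\to\mathbb R^m$. The problem VI$(U,F)$ asks for a point
$$u^*\in U\quad\text{with}\quad\langle F(u^*),u-u^*\rangle\ge0\quad\text{for all }u\in U.$$
Its classical theory assumes that $F$ is Lipschitz continuous. On the whole space, this excludes every nonlinear polynomial operator.

Zhang et al. (2020) allowed the Hessian of a function to grow linearly with the norm of its gradient, and noted that univariate polynomials have this property. Chen et al. (2023) introduced the $\alpha$-symmetric classes, with $\alpha\le1$, and Li et al. (2023) studied larger exponents. Vankov et al. (2024) brought $\alpha$-symmetry to VIs. They proved convergence of the projection, Korpelevich and Popov methods for operators that are also $p$-quasi sharp. Monotone problems were then treated by Choudhury and Loizou (2025) and Greenberg and Loizou (2026). For $\alpha=1$, Rudomanov et al. (2026) determined the oracle complexity of monotone equations up to a logarithmic factor.

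In these works, smoothness is assumed and then verified for particular operators. The example of Vankov et al. (2024, Proposition 2.5) is, for even $p\ge4$, the monotone polynomial
$$F(u)=(u_1^{p-1}+u_2,\;u_2^{p-1}-u_1).\tag{1}$$
It is $p$-quasi sharp and $\alpha$-symmetric with $\alpha=(p-2)/(p-1)$, and the authors remark on this link between the two parameters.

Their remark suggests two questions. (i) Does sharpness control the smoothness exponent of every monotone polynomial operator? (ii) In which degrees does it force $\alpha\le1$, as the VI results above require?

| Class of operators | $n=4$ | $6$ | $8$ | $10$ | $12$ | $14$ | $16$ | $n\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| Monotone (Thm 4.1a) | 2 | 4 | 6 | 8 | 10 | 12 | 14 | $\infty$ |
| Monotone, quasi sharp (Thm 4.1b) | 1 | 1 | 1 | 16/15 | 10/9 | 8/7 | 7/6 | 4/3 |
| Convex–concave, quasi sharp (Thm 5.2) | 2/3 | 1 | 1 | 1 | 46/45 | 36/35 | 16/15 | 6/5 |

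*Table 1: Exact worst-case exponents for operators of degree at most $n-1$, over all dimensions. In the last row, $n$ bounds the degree of the payoff.*

Our contributions are as follows (see also Table 1).

- We prove that the exponent of a $p$-quasi sharp monotone polynomial operator lies in $[1-\frac1{p-1},\,1+\frac1{p+1})$. Example (1) attains the left endpoint. The right endpoint is optimal for $p=2$, and for every even $p$ its excess over 1 is optimal within a factor of three.
- We determine the worst-case exponent in each degree, with and without quasi sharpness.
- We show that min–max problems are strictly smoother in the worst case, and we determine their exponent in each degree. The upper bound also covers the gradient of every convex polynomial.
- We deduce a clipping rule for the Korpelevich method whose exponent depends on neither the degree nor the dimension.

The closest structural results we know concern convex polynomials. Ahmadi et al. (2024) bound such a polynomial from below by a rescaled second-order Taylor model. Slot et al. (2025) split it into a linear function and a polynomial with a strongly convex lower bound. Lemma 3.1(a), and the case $q=0$ of Lemma B.1(a,b), are operator analogues of these facts. Lemma 3.1(b) is in the spirit of the rectangularity condition of Brézis and Haraux (1976).

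## 2 Assumptions on the Operator

Write $J=\nabla F$ and $S=(J+J^\top)/2$. We call $\alpha\ge0$ *admissible* if there are $L_0,L_1\ge0$ such that
$$\|J(u)\|\le L_0+L_1\|F(u)\|^\alpha\quad\text{for all }u\in\mathbb R^m.\tag{2}$$
For $\alpha\in(0,1]$, this is equivalent to $\alpha$-symmetry (Choudhury and Loizou, 2025, Theorem 2.1). Any number larger than an admissible one is admissible. Let $\alpha(F)$ be the infimum of the admissible exponents. Every upper bound on $\alpha(F)$ proved below is itself admissible.

**Assumption 2.1.** The operator $F$ is monotone on $\mathbb R^m$. Its components are polynomials of degree at most $n-1$, where $n\ge4$ is even.

The operator is *$p$-quasi sharp over $U$* if the solution set $U^*$ is nonempty and, for some $\mu>0$,
$$\langle F(u),u-u^*\rangle\ge\mu\operatorname{dist}^p(u,U^*)\quad\text{for all }u\in U,\ u^*\in U^*.$$

**Assumption 2.2.** The operator $F$ is not identically zero and is $p$-quasi sharp over $\mathbb R^m$.

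Without monotonicity, this says nothing about smoothness. The operator $F(t,y)=(0,(1+t^2)y)$ is 2-quasi sharp, but its Jacobian is unbounded on its zero set.

For the upper bounds that do not involve $p$, a weaker condition suffices.

**Assumption 2.3.** There is a point $\bar u$ such that $\langle F(u)-F(\bar u),u-\bar u\rangle=0$ implies $F(u)=F(\bar u)$.

This is paramonotonicity at a single point. It follows from Assumption 2.2 by taking $\bar u\in U^*$. It also holds for strictly monotone operators and for gradients of convex functions.

A *saddle operator* has the form $F=(\nabla_X\mathcal L,-\nabla_Y\mathcal L)$, where $\mathbb R^m=X\times Y$ and the payoff $\mathcal L$ is convex on $X$ and concave on $Y$. We allow $Y=\{0\}$.

The next two examples provide our main lower bounds. They are verified in Appendix A.

**Proposition 2.4.** *Let $p\ge2$ and $n\ge2p$ be even, and let $\delta=\frac{3p-2}{n+p-2}$. For $u=(z,v,w)\in\mathbb R^3$, define*
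$$\Phi(u)=\big(z^2+(v^2+w^2)^2\big)^{p/2}+\|u\|^p+w^n,\qquad F(u)=\nabla\Phi(u)+z^{p-1}(0,w,-v).$$
*Then $F$ satisfies Assumptions 2.1 and 2.2, it is strongly monotone if $p=2$, and*
$$\alpha(F)\ge\max\Big\{1,\frac{(n-2)\delta}{n\delta-1}\Big\}.$$

**Proposition 2.5.** *Let $n\ge6$ be even and $b=\lfloor n/4\rfloor$. With minimizing variables $(t,v)$ and maximizing variables $(z,w)$, define*
$$\mathcal L=t^2+v^2-z^2-w^2+tvw+(v^6-v^4w^2+v^2w^4-w^6)-(z^2+w^{2b})^2-w^n.$$
*Its saddle operator is strongly monotone, has degree $n-1$, and satisfies*
$$\alpha(F)\ge\max\Big\{1,\ \frac65-\frac{12}{5n},\ \frac65-\frac8{15b}\Big\}.$$

## 3 Smoothness Analysis for Quasi Sharp Operators

Translating the argument or adding a constant to $F$ does not change the admissible exponents. In Sections 3–5 we therefore normalize $F(0)=0$, with $0\in U^*$ under Assumption 2.2 and $\bar u=0$ under Assumption 2.3. The symbol $\lesssim$ hides constants that depend only on $F$ and the fixed integer parameters.

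For $a\in\mathbb R^m$, let $K_a$ be the skew-symmetric part of $J(a)$, and set
$$G_a(v)=F(a+v)-F(a)-K_av,$$
$$E_a(v)=\langle G_a(v),v\rangle=\int_0^1\langle S(a+\theta v)v,v\rangle\,d\theta\ \ge0.$$
Let $G_{a,j}$ be the homogeneous part of $G_a$ of degree $j$. We write $K,G,E$ for $K_0,G_0,E_0$, so that $E(x)=\langle F(x),x\rangle$.

Quasi sharpness is a lower bound on $E$, which sees only the symmetric part of the Jacobian. Our basic lemma shows that $E$ controls the whole Jacobian, up to a constant matrix.

**Lemma 3.1.** *Let Assumption 2.1 hold. There is a constant $C$, depending only on $n$, such that the following hold for all $a,x,v,w$.*

*(a) The coefficients of $s\mapsto E_a(sx)$ are at most $CE_a(x)$ in absolute value. Also, $E_a(sx)\le E_a(x)$ for $s\in[0,1]$.*

*(b) $|\langle G_{a,j}(x),v\rangle|\le C(E_a(x)+E_a(v))$ for every $j$. The same bound holds for $G_a$.*

*(c) $E_a(x+v)\le C(E_a(x)+E_a(v))$.*

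*(d) $|\langle(J(a+x)-K_a)v,w\rangle|\le C(E_a(x)+E_a(v)+E_a(w))$.*

For even $q\ge0$, define
$$V_q=\{x:\ \text{the polynomial } s\mapsto E(sx)\text{ has degree at most }q\}.$$
By part (c), these sets form a chain of subspaces $V_0\subseteq V_2\subseteq\dots\subseteq V_n=\mathbb R^m$. By part (a), $V_0$ is the zero set of $E$.

The main estimate rests on two observations. The first is that $F$ and $J$ have degree at most $q-1$ on $V_q$. We can therefore move the base point $a$ from the origin to the $V_q$-component of $x$, while keeping $F(a)$ and $J(a)$ under control. The second is that nonnegative polynomials have even degree, so $E$ has degree at least $q+2$ in the remaining directions. The difficulty is to show that this faster growth survives the change of base point.

To state the estimate, let $\Lambda(q,l)$ be the set of pairs of **even** integers $(i,j)$ with $i\ge0$, $j\ge2$ and $i/q+j/l\le1$. Put
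$$\rho_q=\min_{(i,j)\in\Lambda(q,n)}\frac1j\Big(\frac{q+2}{q+1}-\frac i{q-1}\Big),\qquad A_q(n)=\max\Big\{1,\ \frac{q+2}{q+1}-2\rho_q\Big\}.$$
Every such pair has $i\le q-2$. Hence $\rho_q>0$ and $A_q(n)<\frac{q+2}{q+1}$.

**Lemma 3.2.** *Let Assumption 2.1 hold, and let $q\ge2$ be even. Let $x\in V_{q-2}^\perp$, and let $y$ be its orthogonal projection onto $V_q^\perp$. If $g\ge1$ satisfies*
$$\langle F(x),x\rangle\le g\|x\|\quad\text{and}\quad\langle F(x),y\rangle\le g\|y\|,$$
*then $E(x)\lesssim g^{q/(q-1)}$ and $\|J(x)\|\lesssim g^{A_q(n)}$.*

This lemma answers the first question.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold. Then $p\ge2$, and the following statements hold.*

*(a) The smoothness exponent satisfies*
$$\frac{p-2}{p-1}\le\alpha(F)<\frac{p+2}{p+1}.$$

*(b) The exponent $\frac{p(n-2)}{(p-1)n}$ is admissible. In particular, $\alpha(F)=\frac{p-2}{p-1}$ when $n=p$.*

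*(c) For every even $p$, the supremum of $\alpha(F)$ over all such operators of all degrees is at least $1+\frac1{3(p-1)}$.*

Part (b) shows that the exponent of (1) is determined by its degree, monotonicity and sharpness alone. Part (c) shows that no order of sharpness guarantees $\alpha\le1$ in all degrees. The proofs are in Appendices B and C.

## 4 Smoothness Analysis for Operators of a Given Degree

We now fix the degree instead of $p$.

**Theorem 4.1.** *Let Assumption 2.1 hold.*

*(a) The exponent $n-2$ is admissible. For every $n$, some operator on $\mathbb R^2$ in this class has $\alpha(F)=n-2$.*

*(b) If Assumption 2.3 also holds, then*
$$A_2(n)=\max\Big\{1,\ \frac43-\frac8{3n}\Big\}$$
*is admissible. For every $n$, some strongly monotone, 2-quasi sharp operator on $\mathbb R^3$ in this class has $\alpha(F)=A_2(n)$.*

Thus monotonicity makes the exponent finite, and sharpness makes it bounded uniformly in the degree. The proof is in Appendix D.

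## 5 Smoothness Analysis for Min–Max Problems

In Proposition 2.4 with $p=2$, a variable with quadratic growth drives a rotation that involves a variable with quartic growth. The next lemma shows that a convex–concave payoff cannot produce this coupling.

**Lemma 5.1.** *Let Assumption 2.1 hold, and let $t\in V_2$. Then $B(t)=J(t)-J(0)$ is skew-symmetric, and*
$$F(t+x)=F(t)+F(x)+B(t)x\quad\text{for all }x.$$
*If $F$ is a saddle operator, then $B(t)z=0$ for all $z\in V_4$.*

As a result, Lemma 3.2 can be used with $q=4$ even when the game is only 2-quasi sharp.

**Theorem 5.2.** *Let $F$ be a saddle operator satisfying Assumptions 2.1 and 2.3. If $n=4$, the exponent $2/3$ is admissible. If $n\ge6$, the exponent*
$$A_4(n)=\max\Big\{1,\ \frac65-\frac{12}{5n},\ \frac65-\frac8{15\lfloor n/4\rfloor}\Big\}$$
*is admissible. For every $n$, the stated value equals $\alpha(F)$ for some strongly convex–strongly concave payoff of degree $n$ in at most four variables.*

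The proofs are in Appendix E. Since $A_2(n)>1$ exactly when $n\ge10$, and $A_4(n)>1$ exactly when $n\ge12$, we obtain the answer to the second question.

**Corollary 5.3.** *Under Assumption 2.3, every monotone polynomial operator of degree at most 7 is 1-symmetric. So is the saddle operator of every convex–concave polynomial of degree at most 10. The first statement fails in degree 9 and the second in degree 12, even for strongly monotone operators.*

There are no intermediate cases. If $F$ had even degree $d\ge2$, then $E\ge0$ would give $V_d=\mathbb R^m$, contradicting Lemma B.1(c).

## 6 Adaptive Clipping with a Universal Exponent

In higher degrees, the analysis of Vankov et al. (2024) carries over once the clipping exponent is raised. Consider the Korpelevich method
$$u_k=P_U(h_k-\gamma_kF(h_k)),\qquad h_{k+1}=P_U(h_k-\gamma_kF(u_k)),$$
with stepsizes
$$\gamma_k=\frac{\beta}{\max\{1,\|F(h_k)\|\}^{\sigma}}.$$

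**Theorem 6.1.** *Let Assumptions 2.1 and 2.3 hold. Take $\sigma=4/3$, or $\sigma=6/5$ if $F$ is a saddle operator. There is $\beta_0>0$, depending only on $F$, such that the following hold for all $\beta\in(0,\beta_0]$, all closed convex $U$ with $U^*\ne\emptyset$, and all $h_0\in U$.*

*(a) For all $u^*\in U^*$ and $k\ge0$,*
$$\|h_{k+1}-u^*\|^2\le\|h_k-u^*\|^2-\tfrac34\|h_k-u_k\|^2-2\gamma_k\langle F(u_k),u_k-u^*\rangle.$$

*(b) If $F$ is $p$-quasi sharp over $U$, then $\operatorname{dist}^2(h_k,U^*)$ tends to zero linearly for $p=2$ and is $O(k^{-2/(p-2)})$ for $p>2$.*

The rates are those derived by Vankov et al. The new point is that one exponent $\sigma$ serves all degrees and dimensions, with $\beta_0$ independent of the initial point and of $U$. The proof is in Appendix F.

## 7 Concluding Remarks

For monotone polynomial operators, $p$-quasi sharpness determines the smoothness exponent up to an interval of length $O(1/p)$. We have also found the worst case in every degree, both for monotone operators and for convex–concave games.

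Three matters are not settled here: (i) the exact supremum for a fixed even $p\ge4$, which lies between $1+\frac1{3(p-1)}$ and $1+\frac1{p+1}$; (ii) the exact exponents for gradients, for which Theorem 5.2 gives upper bounds below $6/5$; and (iii) explicit values of $L_0$ and $L_1$, which our proofs obtain by compactness.

## A Proofs of Propositions 2.4 and 2.5

**Proof of Proposition 2.4.** Put $y=(v,w)$ and $Q=z^2+\|y\|^4$. All three terms of $\Phi$ are convex. For a direction $\xi=(\zeta,\eta)\in\mathbb R\times\mathbb R^2$,
$$\langle\nabla^2(Q^{p/2})\xi,\xi\rangle\ge\tfrac p2Q^{p/2-1}\langle\nabla^2Q\,\xi,\xi\rangle\ge pz^{p-2}\big(\zeta^2+2\|y\|^2\|\eta\|^2\big).$$
The term $z^{p-1}(0,w,-v)$ contributes
$$(p-1)z^{p-2}\zeta(w\eta_1-v\eta_2)\ge-(p-1)z^{p-2}|\zeta|\,\|y\|\,\|\eta\|$$
to $\langle J\xi,\xi\rangle$. The sum of these two lower bounds is nonnegative, so $F-\nabla\|u\|^p$ is monotone. Hence $F$ is monotone and $\langle F(u),u\rangle\ge p\|u\|^p$. For $p=2$, it is strongly monotone.

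On the $z$-axis we have $\|F\|=2p|z|^{p-1}$ and $\partial_wF_2=z^{p-1}$. This gives $\alpha(F)\ge1$.

For $s,\lambda\ge1$, take
$$v=s,\qquad w=s^\delta,\qquad z=\lambda s^{3-\delta}.$$
Since $\delta\le1$ and $(n-1)\delta=(3-\delta)(p-1)+1$, we have
$$1\le w\le v,\qquad v^2\le z,\qquad zw=\lambda v^3,\qquad z^{p-1}v=\lambda^{p-1}w^{n-1}.$$
Let $\Phi_0=\Phi-w^n$. Using $Q\le5z^2$ and $\|u\|^2\le3z^2$, we find a constant $c=c(p)$ such that
$$0\le\partial_z\Phi_0\le cz^{p-1},\qquad 0\le\partial_w\Phi_0\le\partial_v\Phi_0\le cz^{p-2}v^3=\frac{c\,z^{p-1}w}{\lambda}.$$
Consequently,
$$n\lambda^{1-p}-1\le\frac{F_3}{z^{p-1}v}\le n\lambda^{1-p}-1+\frac c\lambda.$$
Thus $F_3>0$ at $\lambda=1$ and $F_3<0$ at $\lambda=n+c+1$. For each $s$, choose $\lambda$ between these values so that $F_3=0$. At this point,
$$\|F\|\lesssim z^{p-1}w\lesssim w^n/v=s^{n\delta-1},\qquad \|J\|\ge\partial_w^2\Phi\ge w^{n-2}=s^{(n-2)\delta}.$$
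Letting $s\to\infty$ in (2) completes the proof. ∎

**Proof of Proposition 2.5.** Put
$$M=v^6-v^4w^2+v^2w^4-w^6,\qquad N=(z^2+w^{2b})^2+w^n.$$
Subscripts on $M,N,\mathcal L$ denote partial derivatives. The function $N$ is convex, and
$$M_{vv}=30(v^2-w^2/5)^2+\tfrac45w^4,\qquad -M_{ww}=30(w^2-v^2/5)^2+\tfrac45v^4.$$
So the Hessian of $\mathcal L$ in $(z,w)$ is at most $-2I$. Its Hessian in $(t,v)$ is
$$I+\begin{pmatrix}1&w\\w&1+M_{vv}\end{pmatrix}\succeq I,$$
because $1-w^2+\frac45w^4>0$. Hence $F$ is strongly monotone.

On the $t$-axis we have $\|F\|=2|t|$ and $\mathcal L_{vw}=t$. This gives $\alpha(F)\ge1$.

Let $\rho=\min\{\frac6{5n},\frac4{15b}\}\le\frac15$. For $g\ge1$, take
$$z=g^{1/3},\qquad v=g^{1/5},\qquad w=g^\rho.$$
Then $1\le w\le v$, $w^{4b}\le w^n$ and $\max\{w^n,z^2w^{2b}\}=g^{6/5}$. It follows that
$$|M_v|+|M_w|+N_z\lesssim g,\qquad N_w\lesssim g^{6/5}/w,\qquad N_{ww}\ge g^{6/5}/w^2.$$
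Choose $t=(2w-M_w+N_w)/v$. Then $\mathcal L_w=0$ and $|t|\lesssim g/w$. The remaining derivatives
$$\mathcal L_t=2t+vw,\qquad\mathcal L_v=2v+tw+M_v,\qquad\mathcal L_z=-2z-N_z$$
are $O(g)$. Thus $\|F\|\lesssim g$, whereas $\|J\|\ge-\mathcal L_{ww}\ge g^{6/5-2\rho}$. Letting $g\to\infty$ completes the proof. ∎

## B Technical Lemmas

We repeatedly use the equivalence of norms on a finite-dimensional space of polynomials.

**Proof of Lemma 3.1.** We drop the index $a$, and write $G_j$ for $G_{a,j}$. The map $G$ is monotone, $G(0)=0$, and its linear part $G_1$ is symmetric. The constant $C$ may increase from one part to the next.

(a) The polynomial $\phi(s)=\langle G(sx),x\rangle$ is nondecreasing, with $\phi(0)=0$ and $\phi(1)=E(x)$. Hence $0\le\phi\le E(x)$ on $[0,1]$, which bounds its coefficients. Both claims follow from $E(sx)=s\phi(s)$.

(b) Let
$$\pi(s,\tau)=\langle G(sx),\tau v\rangle+\langle G(\tau v),sx\rangle.$$
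Monotonicity and (a) give
$$\pi(s,\tau)\le E(sx)+E(\tau v)\le C(E(x)+E(v))\quad\text{on }[-1,1]^2.$$
The first term of $\pi$ is odd in $\tau$ and the second is odd in $s$. So $\pi$ has integral zero over the square, and $\int|\pi|=2\int\max\{\pi,0\}$. Therefore all coefficients of $\pi$ are bounded by a constant multiple of $E(x)+E(v)$. The coefficient of $s^j\tau$ is $\langle G_j(x),v\rangle$ for $j\ge2$, and $2\langle G_1(x),v\rangle$ for $j=1$. Summing over $j$ gives the bound for $G$.

(c) By (b), for every $\lambda>0$,
$$\lambda E(x+v)=\langle G(x+v),\lambda x\rangle+\langle G(x+v),\lambda v\rangle\le C\big(2E(x+v)+E(\lambda x)+E(\lambda v)\big).$$
Take $\lambda=2C+1$ and use (a).

(d) By (a)–(c), the polynomial $s\mapsto\langle G(x+sv),w\rangle$ is bounded in absolute value on $[-1,1]$ by a constant multiple of $E(x)+E(v)+E(w)$. Its linear coefficient is $\langle(J(a+x)-K_a)v,w\rangle$. ∎

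Let $r=(1+E(x))^{1/n}$. Since $E(v)\lesssim r^n$ for $\|v\|\le r$, parts (b) and (d) give
$$\|G(x)\|\lesssim(1+E(x))^{1-1/n},\qquad\|J(x)\|\lesssim(1+E(x))^{1-2/n}.\tag{3}$$

**Lemma B.1.** *Let Assumption 2.1 hold, and let $q,l$ be even. In (c)–(e), assume $q,l\ge2$.*

*(a) $E(z)\lesssim1+\|z\|^q$ on $V_q$, and $\|y\|^{q+2}\lesssim1+E(y)$ on $V_q^\perp$.*

*(b) For $v\in V_0$ and all $x$, we have $\langle G(x),v\rangle=0$, $G(x+v)=G(x)$ and $E(x+v)=E(x)$. Under Assumption 2.3, also $F(x+v)=F(x)$.*

*(c) The restrictions of $F$ and $J$ to $V_q$ have degree at most $q-1$. For $z\in V_q$ and any $x$, the polynomial $s\mapsto S(x+sz)$ has degree at most $q-2$.*

*(d) For $z\in V_q$ and $v\in V_l$,*
$$E_z(v)\lesssim\sum_{(i,j)\in\Lambda(q,l)}\|z\|^i\|v\|^j.$$

*(e) For $z\in V_q$ and $v\in V_{q+2}$, we have $G_{z,q+1}(v)=G_{0,q+1}(v)$.*

*Proof.* (a) The first claim follows from the definition of $V_q$. For a unit vector $e\in V_q^\perp$, write $E(se)=\sum_jc_j(e)s^j$. This polynomial is nonnegative and has degree greater than $q$, so its degree is at least $q+2$. By compactness, $\sum_{j\ge q+2}|c_j(e)|$ is bounded away from zero. For $r\ge1$, Lemma 3.1(a) now gives
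$$r^{q+2}\lesssim\sum_j|c_j(e)|r^j\lesssim E(re).$$

(b) By Lemma 3.1(b,c), the polynomials $s\mapsto\langle G(x),sv\rangle$ and $s\mapsto\langle G(x+sv),w\rangle$ are bounded, hence constant. This proves the first three identities. Under Assumption 2.3, we have $0=F(v)=Kv+G(v)=Kv$, which proves the last one.

(c) We have $E(x+sz)=O(|s|^q)$ as $|s|\to\infty$. By (3), both $G(x+sz)$ and $J(x+sz)$ are $o(|s|^q)$, so they have degree at most $q-1$ in $s$. Taking $x=0$ and using $F=K+G$ gives the first claim. For every $w$, the polynomial $\langle S(x+sz)w,w\rangle$ is nonnegative, so its degree is even. This gives the second claim.

(d) Fix $z\in V_q$ and $v\in V_l$ of norm at most one, and consider
$$\pi(\tau,s)=E_{\tau z}(sv)=\langle G(\tau z+sv)-G(\tau z),sv\rangle.$$
Its coefficients are bounded uniformly in $z$ and $v$, and it is divisible by $s^2$. By Lemma 3.1 and part (a),
$$0\le\pi(\tau,s)\lesssim1+\tau^q+s^l.$$
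On the box $|\tau|\le R^{1/q}$, $|s|\le R^{1/l}$, it is therefore $O(R)$. The coefficient of $\tau^is^j$ is thus $O(R^{1-i/q-j/l})$. Letting $R\to\infty$ shows that it vanishes unless $i/q+j/l\le1$.

The vertices of the Newton polygon of a nonnegative polynomial have even coordinates (Reznick, 1978). Indeed, a vertex monomial dominates all others along suitable curves $(\pm R^{c_1},\pm R^{c_2})$, so it must be nonnegative for every choice of signs. Hence all vertices for $\pi$ lie in $\Lambda(q,l)$. Each monomial $|\tau|^i|s|^j$ occurring in $\pi$ is a weighted geometric mean of vertex monomials, so it is at most their sum. Rescaling gives the claim.

(e) By (3), $\|G(\tau z+sv)\|=O(1+\tau^q+s^{q+2})$. The box argument shows that only monomials $\tau^is^j$ with $i/q+j/(q+2)\le1$ occur. For $j=q+1$, this forces $i=0$. The coefficient of $s^{q+1}$, which is $G_{\tau z,q+1}(v)$, is therefore independent of $\tau$. ∎

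## C Analysis of Quasi Sharp Operators

**Proof of Lemma 3.2.** Write $x=z+y$, where $z\in V_q$.

*Step 1: bounds at the origin.* By Lemma B.1(a),
$$\|x\|^q\lesssim1+E(x)\le1+g\|x\|.$$
Hence
$$\|z\|\le\|x\|\lesssim g^{1/(q-1)},\qquad E(x)\lesssim g^{q/(q-1)}.\tag{4}$$
Lemma 3.1(c) then gives $E(y)\lesssim E(x)+E(-z)\lesssim g^{q/(q-1)}$. By Lemma B.1(c) and the hypothesis on $y$,
$$\|F(z)\|+\|J(z)\|\lesssim g,\qquad E_z(y)=\langle F(x)-F(z),y\rangle\lesssim g\|y\|.\tag{5}$$

*Step 2: we show that $\|y\|\lesssim g^{1/(q+1)}$.* Split $y=v+w$, with $v\in V_{q+2}\cap V_q^\perp$ and $w\in V_{q+2}^\perp$. By Lemma B.1(a),
$$E(-v)\lesssim1+\|y\|^{q+2}\lesssim1+E(y).$$
Therefore
$$\|w\|^{q+4}\lesssim1+E(w)\lesssim1+E(y)+E(-v)\lesssim g^{q/(q-1)}.$$
Since $q(q+1)\le(q-1)(q+4)$ for $q\ge2$, we obtain $\|w\|\lesssim g^{1/(q+1)}$.

It remains to bound $v$. We may assume that $\|v\|\ge Mg^{1/(q+1)}$, where $M\ge1$ is a large constant. The number $\langle G_{0,q+1}(v),v\rangle$ is the leading coefficient of $s\mapsto E(sv)$. It is positive for every nonzero $v\in V_{q+2}\cap V_q^\perp$, so by compactness it is at least $2c\|v\|^{q+2}$ for some $c>0$. Also,
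$$|\langle G_{0,q+1}(v),w\rangle|\lesssim\|v\|^{q+1}\|w\|\lesssim\|v\|^{q+2}/M.$$
For $M$ large enough, Lemma B.1(e) yields
$$\langle G_{z,q+1}(v),y\rangle=\langle G_{0,q+1}(v),y\rangle\ge c\|v\|^{q+2}.\tag{6}$$

We next bound $E_z(v)$. By (4), $\|z\|\lesssim\|v\|^{(q+1)/(q-1)}$. Let $(i,j)\in\Lambda(q,q+2)$. If $i=0$, then $j\le q+2$. If $i>0$, then $i+j<q+2$, and parity gives $i+j\le q$. As $i\le q-2$, in both cases
$$i\,\frac{q+1}{q-1}+j=i+j+\frac{2i}{q-1}\le q+2.$$
Since $\|v\|\ge1$, Lemma B.1(d) gives $E_z(v)\le C_1\|v\|^{q+2}$ for a constant $C_1$.

Apply Lemma 3.1(b) at the base point $z$ to the vectors $v$ and $\lambda y$. With (6), this gives
$$c\lambda\|v\|^{q+2}\le C\big(C_1\|v\|^{q+2}+E_z(\lambda y)\big).$$
Choose $\lambda=(CC_1+1)/c$. Lemma 3.1(a) and (5) then yield
$$\|v\|^{q+2}\lesssim E_z(y)\lesssim g\|y\|\lesssim g\|v\|,$$
which completes this step.

*Step 3: the Jacobian.* By (5) and Step 2, $E_z(y)\lesssim g^{(q+2)/(q+1)}$. Let $r=g^{\rho_q}$. For $\|\xi\|\le r$, Lemma B.1(d) with $l=n$ gives
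$$E_z(\xi)\lesssim\sum_{(i,j)\in\Lambda(q,n)}g^{\,i/(q-1)+j\rho_q}\lesssim g^{(q+2)/(q+1)}.$$
Lemma 3.1(d) at the base point $z$, applied to all pairs of test vectors of norm $r$, yields
$$r^2\|J(x)-K_z\|\lesssim g^{(q+2)/(q+1)}.$$
Finally, $\|K_z\|\le\|J(z)\|\lesssim g$ by (5). ∎

**Proof of Theorem 3.3.** Here $U^*$ is the zero set of $F$, and $E(x)\ge\mu\operatorname{dist}^p(x,U^*)$. Thus $U^*=V_0$. Since $F\not\equiv0$, there is a unit vector $e\in V_0^\perp$, and $E(se)\ge\mu|s|^p$. Comparing this with $E(se)=O(s^2)$ as $s\to0$ gives $p\ge2$.

Let $q$ be the least even integer with $q\ge p$. For $x\notin V_0$, the polynomial $E(sx)$ has degree at least $p>q-2$. Hence $V_{q-2}=V_0$. By Lemma B.1(b), it suffices to prove (2) for $x\in V_0^\perp$. For such $x$, Lemma 3.2 applies with $g=1+\|F(x)\|$.

(a) The lemma shows that $A_q(n)$ is admissible, and
$$A_q(n)<\frac{q+2}{q+1}\le\frac{p+2}{p+1}.$$
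For the lower bound, let $d$ be the degree of $s\mapsto F(se)$. Then $d\ge p-1$, and $J(se)e$ has degree $d-1$. Hence
$$\alpha(F)\ge\frac{d-1}d\ge\frac{p-2}{p-1}.$$

(b) The lemma gives $E(x)\lesssim g^{q/(q-1)}\le g^{p/(p-1)}$. Substitute this in (3).

(c) In Proposition 2.4, we have $\delta\to0$ and $n\delta\to3p-2$ as $n\to\infty$. The lower bound there tends to $\frac{3p-2}{3p-3}$. ∎

## D Analysis of Operators of a Given Degree

**Proof of Theorem 4.1.** Let $g=1+\|F(x)\|$.

(a) Let $\Pi$ be the orthogonal projector onto $V_0$, and let $P=I-\Pi$. By Lemma B.1(b), $\Pi F(x)=\Pi Kx$. The linear system $\Pi Kx_0=\Pi F(x)$ is therefore solvable, and its least-norm solution satisfies $\|x_0\|\lesssim g$.

The vector
$$f=F(x)-Kx_0=G(x)+K(x-x_0)$$
satisfies $\Pi f=0$ and $\|f\|\lesssim g$. Lemma B.1(a,b) gives $\|Px\|^2\lesssim1+E(x)$. Since $K$ is skew-symmetric,
$$\langle G(x),x-x_0\rangle=\langle f,P(x-x_0)\rangle\lesssim g(1+E(x))^{1/2}+g^2.$$
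By Lemma 3.1(b), applied to $x$ and $2Cx_0$,
$$\langle G(x),x_0\rangle\le\tfrac12E(x)+\tfrac12E(2Cx_0)\le\tfrac12E(x)+O(g^n).$$
Adding the last two displays gives $E(x)\lesssim g(1+E(x))^{1/2}+g^n$, so $E(x)\lesssim g^n$. By (3), $\|J(x)\|\lesssim g^{n-2}$.

For equality, take the monotone operator $F(u)=(u_1^{n-1}+u_2,-u_1)$. On the curve $u_2=-u_1^{n-1}$, we have $\|F\|=|u_1|$ and $\|J\|\ge u_1^{n-2}$.

(b) By Lemma B.1(b), it suffices to consider $x\in V_0^\perp$. Apply Lemma 3.2 with $q=2$. Every pair in $\Lambda(2,n)$ has $i=0$, so $\rho_2=\frac4{3n}$, which gives the stated formula. Proposition 2.4 with $p=2$ has $\delta=4/n$ and gives equality. ∎

## E Analysis of Min–Max Problems

**Proof of Lemma 5.1.** By Lemma B.1(c), $S(t+x)=S(x)$ for all $x$. So the map $\Psi(x)=F(t+x)-F(x)$ has a skew-symmetric Jacobian everywhere. The array $\partial_i\partial_j\Psi_k$ is symmetric in $(i,j)$ and antisymmetric in $(j,k)$, hence zero. Thus $\Psi$ is affine, with $\Psi(0)=F(t)$ and Jacobian $B(t)$. This proves the first claim.

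Now let $F=\Sigma\nabla\mathcal L$ be a saddle operator, where $\Sigma=\operatorname{diag}(I_X,-I_Y)$. Let $T$ be the symmetric trilinear form $\nabla^3\mathcal L(0)$. Since $s\mapsto J(st)$ is affine by Lemma B.1(c),
$$\langle\Sigma B(t)z,w\rangle=T(t,z,w).\tag{7}$$
We refer to $X$ and $Y$ as the two blocks.

*Step 1: $V_q=(V_q\cap X)\oplus(V_q\cap Y)$ for $q\ge2$.* Fix $v=v'+v''\in V_q$, with $v'\in X$ and $v''\in Y$. Constants in this step may depend on $v$. Apply Lemma 3.1(d) at the origin, with both test vectors equal to $\lambda v$, where $\lambda=(1+E(x))^{1/q}$. Since $S$ is block diagonal and positive semidefinite, we obtain
$$\langle S(x)v',v'\rangle\le\langle S(x)v,v\rangle\lesssim(1+E(x))^{1-2/q}.$$
Integrating along the segment from $0$ to $sv'$ and using Lemma 3.1(a) gives
$$E(sv')\lesssim s^2\big(1+E(sv')\big)^{1-2/q}.$$
Hence $E(sv')=O(|s|^q)$ as $|s|\to\infty$. So $v'$ and $v''$ lie in $V_q$.

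*Step 2: if $z\in V_4$ lies in one block and $w$ lies in the other, then $T(z,z,w)=T(z,w,w)=0$.* By symmetry, assume that $z\in X$ and $w\in Y$. Let $\ell(s,\theta)=\mathcal L(sz+\theta w)$.

By Lemma B.1(c), the nonnegative polynomial
$$-\ell_{\theta\theta}=\langle S(sz+\theta w)w,w\rangle$$
has degree at most two in $s$. It is therefore convex in $s$, which means that $\ell_{ss\theta\theta}\le0$.

So $\ell_{ss}$ is nonnegative and concave in $\theta$ on the whole line. It must be constant in $\theta$, and thus $\ell_{ss\theta}\equiv0$. Then $-\ell_{\theta\theta}$ is affine and nonnegative in $s$, so $\ell_{s\theta\theta}\equiv0$ as well. Evaluating both identities at the origin proves the claim.

*Step 3: $T(t,z,w)=0$ for $t\in V_2$, $z\in V_4$ and all $w$.* By Step 1 and trilinearity, we may assume that each of the three vectors lies in a single block.

If $z$ and $w$ lie in the same block, the left side of (7) is antisymmetric in $(z,w)$ and the right side is symmetric. Both therefore vanish.

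Otherwise, $t$ shares a block with either $z$ or $w$. In the first case, polarize $T(z,z,w)=0$ on the intersection of $V_4$ with that block, which contains $t$. In the second case, polarize $T(z,w,w)=0$ on the block of $w$.

By (7), we conclude that $B(t)z=0$. ∎

**Proof of Theorem 5.2.** By Lemma B.1(b), it suffices to consider $u\in V_0^\perp$. Let $g=1+\|F(u)\|$. From $\|u\|^2\lesssim1+E(u)\le1+g\|u\|$ we get $\|u\|\lesssim g$.

Write $u=t+x$ with $t\in V_2$ and $x\in V_2^\perp$. Let $y$ be the projection of $x$ onto $V_4^\perp$. Lemma B.1(c) gives $\|F(t)\|+\|B(t)\|\lesssim g$, and Lemma 5.1 gives
$$F(x)=F(u)-F(t)-B(t)x,\qquad B(t)x=B(t)y,\qquad J(u)=J(x)+B(t).$$
Since $B(t)$ is skew-symmetric, the vector $B(t)x=B(t)y$ is orthogonal to both $x$ and $y$. Therefore
$$\langle F(x),x\rangle\lesssim g\|x\|,\qquad\langle F(x),y\rangle\lesssim g\|y\|.$$
Lemma 3.2 applies with $q=4$ and a constant multiple of $g$. It yields
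$$\|J(u)\|\lesssim g^{A_4(n)}+g\lesssim g^{A_4(n)}.$$

The pairs in $\Lambda(4,n)$ have either $i=0$ and $j\le n$, or $i=2$ and $j\le2\lfloor n/4\rfloor$. Hence
$$\rho_4=\min\Big\{\frac6{5n},\ \frac4{15\lfloor n/4\rfloor}\Big\},$$
which gives the stated formula. For $n\ge6$, Proposition 2.5 gives equality.

If $n=4$, then $V_4=\mathbb R^m$, so $B(t)=0$. Lemma 3.2 gives $E(x)\lesssim g^{4/3}$, and (3) gives $\|J(u)\|=\|J(x)\|\lesssim g^{2/3}$. The payoff $v^2+v^4-w^2-w^4$ attains this exponent along the $v$-axis. ∎

## F Korpelevich Method Analysis

**Proof of Theorem 6.1.** By Theorems 4.1 and 5.2, there is $L>0$ such that $\|J\|\le L\max\{1,\|F\|\}^\sigma$ on $\mathbb R^m$. Set $\beta_0=2^{-\sigma-1}/L$.

(a) Let $g=\max\{1,\|F(h_k)\|\}$, so that $\|u_k-h_k\|\le\gamma_kg$. On any initial part of the segment from $h_k$ to $u_k$ on which $\|F\|\le2g$, we have $\gamma_k\|J\|\le1/2$. So $F$ changes by at most $g/2$ on that part. By continuity, $\|F\|$ never reaches $2g$ on the segment, and thus
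$$\gamma_k\|F(u_k)-F(h_k)\|\le\tfrac12\|u_k-h_k\|.$$
Lemma 5.1 of Vankov et al. (2024) states that, for arbitrary positive stepsizes and all $y\in U$,
$$\|h_{k+1}-y\|^2\le\|h_k-y\|^2-\|h_k-u_k\|^2-2\gamma_k\langle F(u_k),u_k-y\rangle+\gamma_k^2\|F(h_k)-F(u_k)\|^2.$$
Taking $y=u^*$ proves (a).

(b) By (a), the sequences $\{h_k\}$ and $\{u_k\}$ are bounded, so $\inf_k\gamma_k>0$. Let $D_k=\operatorname{dist}(h_k,U^*)$. The triangle inequality, boundedness and $p\ge2$ give
$$D_k^p\le C'\big(\|h_k-u_k\|^2+\operatorname{dist}^p(u_k,U^*)\big),$$
with $C'$ independent of $k$. In (a), take $u^*$ nearest to $h_k$ and use quasi sharpness. This yields $D_{k+1}^2\le D_k^2-cD_k^p$ for some $c>0$.

For $p=2$, this is linear convergence. For $p>2$, convexity of $x\mapsto x^{-(p-2)/2}$ gives
$$D_{k+1}^{-(p-2)}\ge D_k^{-(p-2)}+\frac{c(p-2)}2$$
as long as $D_{k+1}>0$. Summing over $k$ proves the stated rate. ∎
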